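# Sharp starting neighborhoods for second-order cone programming algorithms based on the AHO direction and the MZ-family

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monteiro and Tsuchiya proved that path-following algorithms for second-order cone programming converge polynomially along arbitrary directions of the Monteiro–Zhang (MZ) family, provided they start in a 2-norm neighborhood of the central path. For $n$ cones, this covers an $\infty$-norm neighborhood with opening of order $n^{-1/2}$. We determine the largest opening from which convergence can be guaranteed, for feasible algorithms that take a common primal-dual step along such directions. It is $\Theta(n^{-1/3})$ for the Alizadeh–Haeberly–Overton (AHO) direction. It is $\Theta(n^{-p/(2p+1)})$, for fixed $p$, if the guarantee must cover all rules that change the scaling of each cone at most $p-1$ times. It is $(1+o(1))\ln n/\sqrt n$ if the guarantee must cover all scaling rules. Below these thresholds we give a polynomial algorithm. Above them we construct a problem, a starting point and a rule of the given class for which no step sizes and centering parameters can halve the duality gap. The same problem shows that the $O(\sqrt n\log\varepsilon^{-1})$ iteration bound is tight for all scalings and centering parameters when the step sizes are at most one.

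**Key words.** second-order cone programming – interior-point methods – AHO direction – Monteiro–Zhang family – central path neighborhoods – lower bounds

## 1. Introduction

A direction of the MZ-family for second-order cone programming (SOCP) is obtained by scaling the problem with an automorphism of the cone and linearizing the central path equations. The identity scaling gives the analogue of the AHO direction [1]. Monteiro and Tsuchiya [8] showed that all these directions exist in the $\infty$-norm neighborhood $\mathcal N_\infty(\gamma)$ when $\gamma<1/3$. They proved convergence, in $O(\sqrt n\log\varepsilon^{-1})$ iterations for $n$ cones, from a 2-norm neighborhood of small constant opening. In general, that set contains $\mathcal N_\infty(\gamma)$ only for $\gamma=O(n^{-1/2})$. This paper asks how much of the range between $n^{-1/2}$ and $1/3$ can be recovered by choosing the step sizes and centering parameters as well as possible.

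The polynomial analyses of the whole family by Monteiro [7] for semidefinite programming (SDP) and by Schmieta and Alizadeh [12] for more general symmetric cones also use 2-norm neighborhoods. More recent analyses for SOCP [2, 3] are likewise of short-step type. Wide neighborhoods can be used with commutative scalings [10, 13, 15], which include those of the Nesterov–Todd and HRVW/KSH/M directions.

For the AHO direction in SDP, existence conditions are given in [9, 16]. Kojima, Shida and Shindoh [5] prove global convergence in neighborhoods defined by the unscaled product $XS+SX$; see also [6]. Those neighborhoods are not scaling invariant. Muramatsu and Vanderbei [11] show that the AHO affine-scaling method, whose centering parameter is zero, can converge to a nonoptimal point.

We obtain the following worst-case thresholds, which are defined precisely in Sect. 2.3.

| Scaling rules to be covered | Largest opening $\gamma$ |
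|---|---|
| AHO | $\Theta(n^{-1/3})$ |
| at most $p-1$ changes in each cone, $p$ fixed | $\Theta(n^{-p/(2p+1)})$ |
| all rules | $(1+o(1))\ln n/\sqrt n$ |

To our knowledge, the best previous guarantee in each row was of order $n^{-1/2}$, and no upper bound tending to zero was known. Our counterexamples allow arbitrary real step sizes and centering parameters, chosen with full knowledge of the problem. They impose no neighborhood on the iterates, and the Newton system is nonsingular at every iterate. They also show that the 2-norm neighborhood of [8] is optimal up to a constant factor.

A single MZ step is an AHO step for a scaled problem, which is how [8] treats the whole family at once. The table shows that this equivalence does not extend to sequences of steps. The reason is the first-order error term identified in [8]. While a point at relative 2-norm distance $\rho\ge1$ from the central path is being centered, this term can amplify the deviation in one cone by roughly $e^{\rho/2}$. If the scaling is held fixed, the amplification is only $O(\rho^2)$. A single problem attains both rates.

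Our fixed-scaling estimate uses the nearly linear decay of the unscaled residual, an idea that underlies [5]. The counterexample is related in spirit to that of Wächter and Biegler [18] for nonconvex programming, where a residual that cannot be reduced quickly enough blocks the iterates.

The same problem gives an $\Omega(\sqrt n\log\varepsilon^{-1})$ iteration bound from the central path, for step sizes at most one. Earlier lower bounds for linear programming include the $\Omega(n^{1/3})$ bound of Todd and Ye [14] for long-step methods and the nearly $\sqrt n$ bound of Deza, Nematollahi and Terlaky [4] for path-following methods. Ours uses one problem for all small $\varepsilon$ and needs no neighborhood.

Sect. 2 recalls the setting and states the main theorem. Sect. 3 contains three estimates, which are used in Sect. 4 to prove convergence below the thresholds. Sect. 5 presents the counterexamples.

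### 1.1. Notation and terminology

The Euclidean norm is $\|\cdot\|$, and $\mathbf 1$ is the all-ones vector in $\mathbb R^m$. A superscript $+$ marks a quantity after one step. Each matrix $J=\operatorname{diag}(1,-I)$ has the size required by the context.

## 2. The problem and the main result

### 2.1. The second-order cone program

Let $\mathcal K=\mathcal K_1\times\dots\times\mathcal K_n$, where
$$\mathcal K_i=\{x_i=(x_{i0},x_{i1})\in\mathbb R\times\mathbb R^{k_i-1}:x_{i0}\ge\|x_{i1}\|\}.$$
Half-lines ($k_i=1$) are allowed. We write $\mathcal K^0$ for the interior of $\mathcal K$, and $x\preceq x'$ if $x'-x\in\mathcal K$. The primal and dual problems are
$$\min\{c^Tx:Ax=b,\ x\in\mathcal K\},\qquad \max\{b^Ty:A^Ty+s=c,\ s\in\mathcal K\}.$$
We assume that $A$ has full row rank and that the set $\mathcal F^0$ of feasible triples $z=(x,s,y)$ with $x,s\in\mathcal K^0$ is nonempty. The duality gap is $n\mu$, where $\mu=x^Ts/n$.

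The Jordan product is defined blockwise by
$$x_i\circ s_i=(x_i^Ts_i,\ x_{i0}s_{i1}+s_{i0}x_{i1}).$$
Its unit $e$ has blocks $e_i=(1,0)$. The eigenvalues of $x_i$ are $x_{i0}\pm\|x_{i1}\|$, and $\det x_i$ is their product. The matrix of the map $s\mapsto x\circ s$ is $\mathbf{mat}(x)$.

### 2.2. Scalings, neighborhoods and directions

Let $\mathcal G$ be the group of block diagonal matrices with blocks $\lambda H$, where $\lambda>0$, $H^TJH=J$ and $H_{00}>0$. These matrices and their transposes map $\mathcal K$ onto itself. For $x\in\mathcal K^0$, let $T_x$ be the symmetric positive definite matrix in $\mathcal G$ with $T_xe=x$ [8, Proposition 1]. For $z\in\mathcal F^0$, put
$$w=T_xs,\qquad r=w/\mu-e,\qquad \rho(z)=\|r\|,\qquad \delta(z)=\max_i\|r_i\|.$$
Note that $e^Tr=0$. The neighborhoods of [8] are
$$\mathcal N_2(\gamma)=\{z\in\mathcal F^0:\sqrt2\,\rho(z)\le\gamma\},\qquad
\mathcal N_\infty(\gamma)=\{z\in\mathcal F^0:\max_i(|r_{i0}|+\|r_{i1}\|)\le\gamma\}.$$
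Thus $z\in\mathcal N_\infty(\gamma)$ implies $\delta(z)\le\gamma$ and $\rho(z)\le\gamma\sqrt n$.

Given $G\in\mathcal G$ and $\sigma\in\mathbb R$, set $\tilde x=G^Tx$ and $\tilde s=G^{-1}s$. The MZ direction $\Delta z$ solves
$$\tilde s\circ(G^T\Delta x)+\tilde x\circ(G^{-1}\Delta s)=\sigma\mu e-\tilde x\circ\tilde s,\qquad A\Delta x=0,\qquad A^T\Delta y+\Delta s=0.\tag{1}$$
The choice $G=I$ gives the AHO direction. In the scaled variables, (1) is the AHO system for the data $(AG^{-T},b,G^{-1}c)$.

**Proposition 1** ([8, Proposition 2 and Lemmas 1, 2, 5, 7]). *Let $x,s\in\mathcal K^0$, $M_x=T_x\mathbf{mat}(x)^{-1}$ and $\bar x_i=x_{i1}/x_{i0}$.*

*a) The numbers $w_{i0}$ and $\|w_{i1}\|$ are unchanged when $(x,s)$ is replaced by $(G^Tx,G^{-1}s)$ with $G\in\mathcal G$.*

*b) The block $M_{x_i}$ fixes $e_i$ and $(0,x_{i1})$, and multiplies vectors orthogonal to both by $(1-\|\bar x_i\|^2)^{1/2}$.*

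*c) The product $u*v:=M_x\big((T_xu)\circ(T_x^{-1}v)\big)$ satisfies*
$$(u*v)_i=u_i\circ v_i+\big(0,\ (v_{i1}u_{i1}^T-u_{i1}v_{i1}^T)\bar x_i\big).$$

*d) $\|u_i\circ v_i\|\le\sqrt2\,\|u_i\|\|v_i\|$.*

*e) A step of size $\alpha$ from $z\in\mathcal F^0$ along a solution of (1) gives $\mu^+=(1-\alpha+\alpha\sigma)\mu$.*

Part c) is Lemma 2 of [8] for $v\in\mathcal K^0$, and it extends to all $v$ by linearity. The skew-symmetric matrix in c) has norm at most $\|u_{i1}\|\|v_{i1}\|$. Hence
$$\|(u*v-u\circ v)_i\|\le\|u_i\|\|v_i\|,\qquad \|(u*v)_i\|\le3\|u_i\|\|v_i\|.\tag{2}$$
Since $M_x(x\circ s)=w$, parts a) and b) give, when $\mu=1$ and for every $G\in\mathcal G$,
$$\|r_i\|=\|M_{\tilde x_i}(\tilde x_i\circ\tilde s_i-e_i)\|\le\|\tilde x_i\circ\tilde s_i-e_i\|.\tag{3}$$

**Proposition 2** ([8, Corollary 1 and Sect. 5]). *Starting in $\mathcal N_2(1/50)$, full steps with $\sigma=1-1/(50\sqrt{2n})$ and arbitrary scalings are well defined and remain in $\mathcal N_2(1/50)$. They reduce $\mu$ by a factor $\varepsilon$ in $O(\sqrt n\log\varepsilon^{-1})$ iterations.*

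### 2.3. Scaling rules and the radius of convergence

A *scaling rule* for a given problem assigns a matrix $G_k\in\mathcal G$ to each sequence $(z^0,\dots,z^k)$ in $\mathcal F^0$. It is a *$p$-phase rule* if, along any sequence, each diagonal block of $G_k$ changes at most $p-1$ times. The AHO rule $G_k\equiv I$ is a 1-phase rule.

A *run* of a rule is a finite or infinite sequence in $\mathcal F^0$ with $z^{k+1}=z^k+\alpha_k\Delta z^k$, where $\Delta z^k$ solves (1) at $z^k$ with $G=G_k$ and $\sigma=\sigma_k$. The real numbers $\alpha_k$ and $\sigma_k$ are otherwise unrestricted.

The *radius* of a class of rules is the supremum of all $\gamma\in(0,1)$ with the following property: for every problem with $n$ cones, every $z^0\in\mathcal N_\infty(\gamma)$ and every rule in the class, some run from $z^0$ has $\mu_k\to0$. Let $\Gamma_{\rm AHO}(n)$, $\Gamma_p(n)$ and $\Gamma_{\rm MZ}(n)$ be the radii of the AHO rule, of the $p$-phase rules and of all rules.

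**Theorem 1.** *As $n\to\infty$, with $p\ge1$ fixed,*
$$\Gamma_{\rm AHO}(n)=\Theta(n^{-1/3}),\qquad \Gamma_p(n)=\Theta(n^{-p/(2p+1)}),\qquad \Gamma_{\rm MZ}(n)=(1+o(1))\frac{\ln n}{\sqrt n}.$$

The proof is completed in Sect. 5.3.

## 3. Technical results

Lemma 1 analyzes one damped centering step. Lemmas 2 and 3 will allow us to treat all steps taken with the same scaling together. Centering steps ($\sigma=1$) preserve $\mu$, so after dividing $c$, $s$ and $y$ by $\mu$ we may assume that $\mu=1$.

**Lemma 1.** *Let $0<\ell\le\bar\delta\le1/100$. Suppose that $z\in\mathcal F^0$ has $\mu=1$, $\delta=\delta(z)\le\bar\delta$ and $\rho=\rho(z)>1/100$. Then, for every $G\in\mathcal G$, system (1) with $\sigma=1$ has a unique solution. With $\alpha=\ell/\rho$, the point $z^+=z+\alpha\Delta z$ lies in $\mathcal F^0$, and*
$$\rho^+\le\rho-(1-3\bar\delta)\ell,\qquad \delta^+\le\Big(1+\frac{(1+5\bar\delta)\ell}{2}\Big)\delta+\ell^2,\tag{4}$$
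$$\alpha^2\big\|M_{\tilde x}\big((G^T\Delta x)\circ(G^{-1}\Delta s)\big)\big\|\le2\ell^2.\tag{5}$$

*Proof.* By Proposition 1a), we may pass to the scaled problem and take $G=I$. Let $u=T_x^{-1}\Delta x$ and $v=T_x\Delta s$. Multiplying the first equation of (1) by $M_x$, and using $u*e=u$, gives
$$u+v+u*r=-r.\tag{6}$$
The other equations give $u^Tv=0$. Thus $U:=\|u+v\|=\|u-v\|$ satisfies $U^2=\|u\|^2+\|v\|^2$. By (2) and (6), $U\le\rho+3\bar\delta U$. For the homogeneous system the same argument gives $U=0$, and then $\Delta y=0$ by the rank assumption. So (1) is nonsingular.

We now have
$$\alpha U\le\frac{\ell}{1-3\bar\delta}\le1.04\,\ell,\qquad \alpha^2\|u\|\|v\|\le0.55\,\ell^2.$$
This proves (5), by (2), and also gives $\alpha^2\|u\circ v\|\le\ell^2$. All blocks of $\alpha u$ and $r+\alpha v$ have norm less than $1/\sqrt2$. Hence $e+\alpha u$ and $w+\alpha v$ lie in $\mathcal K^0$, and $z^+\in\mathcal F^0$.

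By (6),
$$(e+\alpha u)\circ(w+\alpha v)-e=(1-\alpha)r+\alpha(u\circ r-u*r)+\alpha^2u\circ v.$$
Apply (3) at $z^+$ with the scaling $T_x^{-1}$. Since $\alpha<1$, (2) yields
$$\|r_i^+\|\le(1-\alpha+\alpha\|u_i\|)\|r_i\|+\alpha^2\|u_i\circ v_i\|.\tag{7}$$
Therefore $\rho^+\le\rho-\ell+1.04\,\bar\delta\ell+\ell^2$, which gives the first inequality in (4).

For the second, note that
$$2\|u_i\|\le\|u_i-v_i\|+\|u_i+v_i\|\le U+\bar\delta+3\bar\delta\|u_i\|.$$
It follows that
$$\alpha(\|u_i\|-1)\le\frac{\alpha U}{2-3\bar\delta}\le\frac{\ell}{(2-3\bar\delta)(1-3\bar\delta)}\le\frac{(1+5\bar\delta)\ell}{2}.$$
Substituting this in (7) completes the proof. □

**Lemma 2.** *Let $x,x'\in\mathcal K^0$ and $\kappa\ge1$ satisfy $\kappa^{-1}x\preceq x'\preceq\kappa x$. Then $\|M_{x_i'}h\|\le\kappa\|M_{x_i}h\|$ for every $i$ and every $h\in\mathbb R^{k_i}$.*

*Proof.* We drop the index $i$ and write $h=(h_0,h_1)$. The case $h_1=0$ is immediate. Otherwise, let $\Pi$ be the orthogonal projection onto the hyperplane orthogonal to $(0,h_1)$. Proposition 1b) gives
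$$\|M_xh\|^2=h_0^2+(1-\|\bar x\|^2)\|h_1\|^2+(\bar x^Th_1)^2=h_0^2+\|h_1\|^2\,\frac{\det(\Pi x)}{x_0^2}.$$
The map $\Pi$ preserves the zeroth coordinate and maps the cone, and its interior, into themselves. Hence the eigenvalues $\lambda_-\le\lambda_+$ of $T_{\Pi x}^{-1}\Pi x'$ lie in $[\kappa^{-1},\kappa]$.

We have $\det(\Pi x')=\lambda_-\lambda_+\det(\Pi x)$. Also $\Pi x'\succeq\lambda_-\Pi x$, so that $x_0'\ge\lambda_-x_0$. Consequently
$$\frac{\det(\Pi x')}{(x_0')^2}\le\frac{\lambda_+}{\lambda_-}\,\frac{\det(\Pi x)}{x_0^2}\le\kappa^2\,\frac{\det(\Pi x)}{x_0^2},$$
and the lemma follows. □

The next proof refines the standard orthogonality argument for comparing central points (see, for example, [17]).

**Lemma 3.** *Suppose that $z,z'\in\mathcal F^0$ both have $\mu=1$, $\delta\le1/10$ and $\rho\le R$. Then $\kappa^{-1}x\preceq x'\preceq\kappa x$ with $\kappa=2+16R^2$.*

*Proof.* Let $g=T_x^{-1}x'$ and $g'=T_{x'}^{-1}x$. The eigenvalues of $g_i$ are
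$$\lambda_i^-=\max\{\lambda:\lambda x_i\preceq x_i'\},\qquad \lambda_i^+=\min\{\lambda:x_i'\preceq\lambda x_i\},$$
and those of $g_i'$ are their reciprocals. From $(x'-x)^T(s'-s)=0$ we get $g^Tw+g'^Tw'=2n$. Since $e^Tr=e^Tr'=0$, this becomes
$$(g+g'-2e)^Te=-(g-e)^Tr-(g'-e)^Tr'.\tag{8}$$

Put $\phi(\lambda)=\lambda+\lambda^{-1}-2$, $F_i=\phi(\lambda_i^-)+\phi(\lambda_i^+)$ and $F=\sum_iF_i$. The left side of (8) equals $F/2$. For all $\lambda>0$ we have $\phi(1/\lambda)=\phi(\lambda)$ and $|\lambda-1|\le\phi(\lambda)+\sqrt{\phi(\lambda)}$. Thus $\|g_i-e_i\|$ and $\|g_i'-e_i\|$ are both at most $(F_i+\sqrt{F_i})/\sqrt2$. By (8) and the Cauchy–Schwarz inequality,
$$F/2\le\sqrt2\,\big(F/10+R\sqrt F\big).$$
Hence $F\le16R^2$. Finally, every $\lambda_i^\pm$ and its reciprocal are at most $2+F$. □

## 4. An algorithm and its polynomial convergence

The algorithm takes damped centering steps until Proposition 2 applies. Its scalings are supplied by the given rule.

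**Algorithm I.** Let $z^0\in\mathcal F^0$ and $\ell>0$ be given.

1. While $\rho(z^k)>1/100$, take a step with $\sigma_k=1$ and $\alpha_k=\ell/\rho(z^k)$.
2. Then take the steps of Proposition 2 until $\mu_k\le\varepsilon\mu_0$.

Step 1 can end only in $\mathcal N_2(1/50)$, because $\sqrt2/100<1/50$. We write $\rho_k=\rho(z^k)$ and $\delta_k=\delta(z^k)$.

**Theorem 2.** *Let $0<\bar\delta\le1/100$. Define*
$$E=\exp\big((1+9\bar\delta)\rho_0/2\big)\ \text{ for an arbitrary rule},\qquad\text{or}\qquad E=(2+16\rho_0^2)^p\ \text{ for a $p$-phase rule}.$$
*Suppose that $E\delta_0\le\bar\delta/2$, and let $\ell=\bar\delta/(6E(1+\rho_0))$. Then Algorithm I is well defined, and Step 1 takes at most $7E(1+\rho_0)^2/\bar\delta$ iterations.*

*Proof.* Normalize $\mu_0=1$. We show by induction that $\delta_k\le\bar\delta$ throughout Step 1. This holds for $k=0$. Suppose that $k\ge1$ steps have been taken and that $\delta_j\le\bar\delta$ for $j<k$. By Lemma 1, the points $z^0,\dots,z^k$ lie in $\mathcal F^0$ and have $\rho\le\rho_0$ and $\delta\le1/10$. Moreover,
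$$k\ell\le\rho_0/(1-3\bar\delta).\tag{9}$$
We claim that
$$\delta_k\le E(\delta_0+2k\ell^2).\tag{10}$$

For an arbitrary rule, (10) follows by iterating (4), using (9) and the inequality $(1+5\bar\delta)/(1-3\bar\delta)\le1+9\bar\delta$.

For a $p$-phase rule, fix a cone $i$. Suppose that its scaling is the same in all steps $j$ with $k'\le j<k''$, where $k''\le k$. In the variables scaled by this block, put $\Phi^j=\tilde x_i^j\circ\tilde s_i^j-e_i$ for $k'\le j\le k''$. By (1),
$$\Phi^{j+1}=(1-\alpha_j)\Phi^j+\alpha_j^2\,\Delta\tilde x_i^j\circ\Delta\tilde s_i^j.$$
Thus $\Phi^{k''}$ is a linear combination of $\Phi^{k'}$ and the quadratic terms, with coefficients in $[0,1]$.

Scaling preserves $\preceq$. So Lemmas 2 and 3 give $\|M_{\tilde x_i^{k''}}h\|\le\kappa\|M_{\tilde x_i^j}h\|$ for all $h$ and all $k'\le j\le k''$, where $\kappa=2+16\rho_0^2$. Applying this to each term of the combination, and using (3) and (5), we obtain
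$$\|r_i^{k''}\|\le\kappa\big(\|r_i^{k'}\|+2(k''-k')\ell^2\big).$$
The first $k$ steps split into at most $p$ such intervals, which proves (10).

By (9), $2k\ell^2\le3\rho_0\ell\le\bar\delta/(2E)$. Hence (10) gives $\delta_k\le\bar\delta$, completing the induction. The iteration bound follows from (9). □

**Corollary 1.** *Let $0<\varepsilon\le1/2$. With the parameters of Theorem 2, Algorithm I has the following properties.*

*a) Fix $p$, and let $\gamma=n^{-p/(2p+1)}/(200\cdot18^p)$. For every $p$-phase rule and every $z^0\in\mathcal N_\infty(\gamma)$, it terminates in $O(n^{(p+1)/(2p+1)}+\sqrt n\log\varepsilon^{-1})$ iterations.*

*b) Fix $\theta\in(0,1)$, and let $\gamma=(1-\theta)\ln n/\sqrt n$ with $n$ sufficiently large. For every rule and every $z^0\in\mathcal N_\infty(\gamma)$, it terminates in $O(\sqrt n\log\varepsilon^{-1})$ iterations.*

*Proof.* For a), take $\bar\delta=1/100$. Since $\rho_0^2\le\gamma^2n\le n^{1/(2p+1)}$, we have $E\le18^pn^{p/(2p+1)}$ and $E\delta_0\le1/200$.

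For b), take $\bar\delta=\theta/100$. Since $\rho_0\le(1-\theta)\ln n$, we have $E\le n^{1/2-\theta/4}$. Hence $E\delta_0\to0$ and $E(1+\rho_0)^2=o(\sqrt n)$.

In both cases Theorem 2 and Proposition 2 give the result. □

## 5. Counterexamples

### 5.1. The problem and its Newton steps

Fix $\theta\in(0,1)$, let $n\ge5$, and put $m=\lfloor(n-3)/2\rfloor$. In $\mathbb R^{2m}$, define $f=(\mathbf 1,-\mathbf 1)/\sqrt{2m}$, $g=(\mathbf 1,\mathbf 1)/\sqrt{2m}$ and
$$q_1=\sqrt{1-\theta}\,f,\qquad q_2=-\sqrt{\theta/2}\,f+g/\sqrt2,\qquad q_3=-\sqrt{\theta/2}\,f-g/\sqrt2.$$
Then
$$\sum_{j=1}^3q_jq_j^T=ff^T+gg^T,\qquad \sqrt{2\theta}\,q_1+\sqrt{1-\theta}\,(q_2+q_3)=0.\tag{11}$$
Consider the problem
$$\min\Big\{\tfrac12(t_1+t_2+t_3):\ \pi\in\mathbb R^{2m}_+,\ \ \xi_j=q_j^T\pi,\ \ t_j\ge\xi_j^2+\zeta_j^2\ \ (j=1,2,3)\Big\}.\tag{12}$$

In standard form it has $2m$ half-lines and three four-dimensional cones, with variables
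$$x_j=\Big(\frac{1+t_j}2,\ \frac{1-t_j}2,\ \xi_j,\ \zeta_j\Big)$$
and cost vectors $(\frac12,-\frac12,0,0)$. The six equations $(1,1,0,0)x_j=1$ and $(0,0,1,0)x_j=q_j^T\pi$ are linearly independent. The dual slacks are
$$s_j=\Big(\frac{1+t_j'}2,\ \frac{t_j'-1}2,\ -\xi_j',\ 0\Big),\qquad \pi'=\sum_j\xi_j'q_j,$$
where $t'$ and $\xi'$ parametrize the dual variables.

If $n$ is even, we add one half-line with zero cost, constrain its variable to equal 1, and give it initial slack 1. Its Newton equations are nonsingular and decouple from the rest, so we do not mention it again.

Call a point of $\mathcal F^0$ *symmetric* if $t'=t$, $\xi'=\xi$ and $\pi=(\pi_+\mathbf 1,\pi_-\mathbf 1)$ for some scalars $\pi_\pm$. Then $\pi'=\pi$ by (11). Put $a_j=t_j-\xi_j^2$. At a symmetric point, $x_j^Ts_j=a_j$, and interiority means
$$\pi_\pm>0,\qquad \zeta_j^2<a_j.\tag{13}$$
Since $\det w_j=\det x_j\det s_j=(a_j-\zeta_j^2)a_j$, we have $\|w_{j1}\|=|\zeta_j|\sqrt{a_j}$.

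For $\gamma,\eta\in[0,1)$, let $z^0$ be the symmetric point with
$$\pi_\pm^2=1\pm\gamma,\qquad a_j=1,\qquad \zeta_j=\eta,$$
and put $D=\gamma\sqrt{2m}$. Then
$$\mu_0=1,\qquad z^0\in\mathcal N_\infty(\max\{\gamma,\eta\}),\qquad \rho_0^2=D^2+3\eta^2.\tag{14}$$

We next define the scalings. For $\omega\in\mathbb R$ and $h>0$, the vector
$$d=(1+h+\omega^2,\ 1-h-\omega^2,\ 2\omega)$$
lies in the interior of the three-dimensional cone, since $\det d=4h$. Let
$$G(\omega,h)=\operatorname{diag}(H,1),\qquad H=\sqrt{\det d}\;T_d^{-1}.$$
Then $H^TJH=J$, so this is an admissible block for a four-dimensional cone. At a symmetric point, the zeroth coordinate of $G(\omega,h)^{-1}s_j$ is $\tau/\sqrt{\det d}$, where
$$\tau=h+\omega^2+t_j-2\omega\xi_j=h+a_j+(\xi_j-\omega)^2.\tag{15}$$
Multiplying a block of $G$ by a positive scalar does not change (1). In particular, the scalings of the half-lines play no role, and we take them to be 1.

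We write $\dot z=\alpha\Delta z$ for a step and put $\beta=\alpha\sigma\mu$.

**Lemma 4.** *At a symmetric point, scale cone $j$ by $G(\omega_j,h_j)$, and let $\tau_j$ be given by (15). Then (1) is nonsingular. Every step that stays in $\mathcal F^0$ leads to a symmetric point and satisfies*
$$2\pi_\pm\dot\pi_\pm=\beta-\alpha\pi_\pm^2,\qquad \dot\xi_j=q_j^T\dot\pi,\qquad a_j^+=(1-\alpha)a_j+\beta-\dot\xi_j^2,\tag{16}$$
$$\zeta_j^+=(1-\alpha-\psi_j)\zeta_j,\qquad\text{where}\quad \psi_j=\frac{\dot\tau_j}{\tau_j}=\frac{2(\xi_j-\omega_j)\dot\xi_j+\beta-\alpha a_j}{\tau_j}.\tag{17}$$
*If $\zeta=0$, then nonsingularity, symmetry and (16) hold for every $G\in\mathcal G$, and $\zeta^+=0$.*

*Proof.* Define $\dot\pi$, $\dot\xi$ and $\dot\zeta$ by (16) and (17). Set $\dot t_j=2\xi_j\dot\xi_j+\beta-\alpha a_j$, and give the primed variables the same increments as the unprimed ones. This yields the formula for $a_j^+$. The linear equations hold by (11), and the equations of the half-lines hold by (16).

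Fix a four-dimensional cone. The last coordinate of its dual slack is identically zero. Hence the first three components of its equation in (1) involve only the first three coordinates $\hat x,\hat s$ of $x_j,s_j$, and their increments. We have $\hat s=J\hat x$, and likewise for the increments. These relations survive scaling because $H^{-1}J=JH^T$. By the identity
$$u\circ Jv+v\circ Ju=2(u^TJv)e,$$
the three equations, multiplied by $\alpha$, reduce to $\dot t_j-2\xi_j\dot\xi_j=\beta-\alpha a_j$, which holds. The fourth equation becomes $\tau_j\dot\zeta_j+\dot\tau_j\zeta_j=-\alpha\tau_j\zeta_j$, which is (17).

For nonsingularity, take a solution of the homogeneous system. The scaled three-dimensional pair has Jordan product $a_je$. In the variables $u,v$ of Lemma 1, its equation is therefore $a_ju+v=0$, and $\Delta x_j^T\Delta s_j=-a_j\|u\|^2$. The half-lines contribute $-\|\Delta\pi\|^2$ to $\Delta x^T\Delta s$. Since $\Delta x^T\Delta s=0$, all these terms vanish. The fourth equations then give $\Delta\zeta=0$, so the solution is zero.

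If $\zeta=0$, then $s_j=Jx_j$ in all four coordinates. The same argument, with $\dot\zeta=0$, then applies to any four-dimensional block $H$ with $H^TJH=J$. □

### 5.2. Feasibility forces short steps

Let $\Lambda=(1-\theta)D/2$, and consider the triangle
$$\mathcal T=\{\pi\in\operatorname{span}(f,g):\ q_j^T\pi\ge\xi_j^0-\Lambda,\ \ j=1,2,3\}.$$
We shall choose the scalings so that no run can leave $\mathcal T$.

In Sects. 5.2 and 5.3, $C$ denotes positive constants that depend only on $\theta$ and $p$. We assume that $\gamma>0$ and that $\gamma$ and $1/D$ are sufficiently small in terms of $\theta$ and $p$. For a run, put $P_l=\prod_{i<l}(1-\alpha_i)$ and $Q_l=\|\dot\xi^l\|$. By (11), $Q_l=\|\dot\pi^l\|$ for steps between symmetric points.

**Lemma 5.** *Let $z^0,\dots,z^k$ be a run with scalings of the form $G(\omega,h)$, and suppose that $\pi^l\in\mathcal T$ for $l<k$. Then*
$$0<a_j^l\le\mu_l,\qquad |\mu_l-1|\le C\gamma,\qquad C^{-1}\le P_l\le C\qquad(l\le k),\tag{18}$$
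$$Q_l\le2,\qquad |\alpha_l|+|\beta_l|\le CQ_l/D,\qquad (\dot\xi_j^l)^2\le a_j^l+C/D\qquad(l<k).\tag{19}$$
*Moreover, $\sum_{l<k}Q_l^2\le C$.*

*Proof.* First let $\pi\in\operatorname{span}(f,g)$ be within distance 2 of $\mathcal T$. By (11), $\|\pi-\pi^0\|\le CD$, so $|\pi_\pm-1|\le C\gamma$. Since $f^T\pi^0\ge D/2$, the first inequality defining $\mathcal T$ gives
$$f^T\pi\ge(1-\sqrt{1-\theta})D/2-2\ge\theta D/8.$$
As $\pi_+-\pi_-=(2\gamma/D)f^T\pi$, we conclude that
$$|\pi_\pm-1|\le C\gamma,\qquad \theta\gamma/4\le\pi_+^2-\pi_-^2\le C\gamma.\tag{20}$$

We now use induction on $l$. The hypothesis is that $\pi^l$ is within distance 2 of $\mathcal T$ and that $\alpha_i<1$ for all $i<l$. It holds for $l=0$. All constants below come from (20), so they do not depend on $l$.

By (16) and the relation $\mu^+=(1-\alpha)\mu+\beta$,
$$(\mu-a_j)^+=(1-\alpha)(\mu-a_j)+\dot\xi_j^2,\qquad (\pi_\pm^2-\mu)^+=(1-\alpha)(\pi_\pm^2-\mu)+\dot\pi_\pm^2.\tag{21}$$
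The first recurrence and (13) give $0<a_j^l\le\mu_l$ and
$$B_l:=\sum_{i<l}\frac{P_l}{P_{i+1}}Q_i^2=\sum_j(\mu_l-a_j^l)\le3\mu_l.$$
The second recurrence gives
$$0\le(\pi_\pm^l)^2-\mu_l\mp\gamma P_l\le B_l/m.$$
Adding the two lower bounds and using (20), we get $\mu_l\le1+C\gamma\le2$. Hence $B_l\le6$ and $B_l/m\le12\gamma^2/D^2$. Adding and subtracting the two relations, and using (20) again, now proves (18) for this $l$.

Suppose that $l<k$. We have $|\dot\pi_\pm^l|\le Q_l/\sqrt m=\sqrt2\,\gamma Q_l/D$. Subtracting the two equations for $\dot\pi_\pm$ in (16) and using (20) gives $|\alpha_l|\le CQ_l/D$. Either equation then gives $|\beta_l|\le CQ_l/D$. Since $a_j^{l+1}>0$,
$$(\dot\xi_j^l)^2<a_j^l+CQ_l/D.$$
Summing over $j$ gives $Q_l^2\le3+C\gamma+CQ_l/D$, so $Q_l\le2$. This proves (19) for this $l$. It also shows that $\alpha_l<1$ and that $\pi^{l+1}$ is within distance 2 of $\mathcal T$, which completes the induction.

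The last assertion follows from $B_k\le6$ and the bounds on $P_l$. □

### 5.3. Failure for all step sizes and centering parameters

**Theorem 3.** *Fix $\theta\in(0,1)$ and $p\ge1$. There is a constant $C_0$ such that the following holds for problem (12) whenever $0<\gamma\le1/C_0$, $D\ge C_0$ and $0<\eta<1$.*

*a) If $\eta D^{2p}\ge C_0$, there is a $p$-phase rule all of whose runs from $z^0$ satisfy $|\mu_k-1|\le C\gamma<1/2$ for every $k$.*

*b) If $\eta\exp((1-\theta)^2D/2)\ge C_0$, the same conclusion holds for a rule, not restricted to $p$ phases, in which $G_k$ is a continuous function of $z^k$.*

*In both cases (1) is nonsingular at every iterate.*

*Proof.* Both rules use scalings $G(\omega,h)$, so Lemma 4 gives nonsingularity. By Lemma 5, it suffices to show that no run leaves $\mathcal T$.

Suppose that $k$ is the first index with $\pi^k\notin\mathcal T$, and choose $j$ with $\xi_j^k<\xi_j^0-\Lambda$. Lemma 5 applies up to index $k$, so (13) and (18) give $(\zeta_j^k)^2<2$. We shall contradict this. We use the inequality $\ln(1+u)\ge u-Cu^2$, valid when $|u|$ is bounded away from 1 from below, and the inequality $-\alpha\ge\ln(1-\alpha)$.

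a) For each of the three cones, put $\omega_{ji}=\xi_j^0-i\Lambda/p$ for $i=0,\dots,p$. The rule scales cone $j$ by $G(\omega_{ji},1)$, where $i\in\{1,\dots,p\}$ is the smallest index such that $\xi_j\ge\omega_{ji}$ at all iterates so far. If there is no such index, it takes $i=p$. The index never decreases, so this is a $p$-phase rule.

Consider a step $l<k$, and omit the indices $j$ and $l$. By (15) and (17)–(19),
$$|\alpha|+|\psi|\le\frac{|\dot\xi|}{\sqrt{1+a}}+\frac{CQ}{D}\le\min\{0.9,\ CQ\},$$
where we used $\dot\xi^2\le a+1/4$ and $a\le2$. For fixed $\omega$ and $h$, the function $\tau$ is affine in $(t,\xi)$. The step therefore multiplies $\zeta\tau$ by
$$(1-\alpha-\psi)(1+\psi)\ge(1-\alpha)\exp(-CQ^2).\tag{22}$$

Let $k_0=0$, and for $i\ge1$ let $k_i$ be the first index at which $\xi_j<\omega_{ji}$. Since $Q_l\le2$ and $\Lambda/p>4$, we have $k_0<k_1<\dots<k_p=k$. The steps $l$ with $k_{i-1}\le l<k_i$ use the scaling $G(\omega_{ji},1)$. Its function $\tau$ satisfies
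$$\tau(z^{k_{i-1}})\ge(\Lambda/p-2)^2\ge D^2/C,\qquad \tau(z^{k_i})\le1+2+4=7.$$
Multiplying (22) over all steps and using Lemma 5, we obtain
$$\zeta_j^k\ge\eta\,(D^2/C)^p\,P_k\exp\Big(-C\sum_{l<k}Q_l^2\Big)\ge\eta D^{2p}/C.$$
This is a contradiction when $C_0$ is large.

b) The rule scales cone $j$ by $G(\omega_j,h_j)$, where
$$\omega_j=\xi_j-(1-\theta),\qquad h_j=\max\{2-a_j-(1-\theta)^2,\ \theta/2\}$$
are evaluated at the current iterate. For $l<k$ we have $a_j^l\le1+C\gamma$, so the first term attains the maximum and $\tau_j=2$. Omitting indices again, (16) and (17) give
$$\psi=(1-\theta)\dot\xi+\tfrac12(\beta-\alpha a)=(1-\theta)\dot\xi+\tfrac12(a^+-a+\dot\xi^2).$$
By (18) and (19), $|\alpha|+|\psi|\le CQ$ and
$$|\alpha|+|\psi|\le(1-\theta)\sqrt{1+\theta}+C/D\le1-\theta/4.$$
Hence $\zeta$ stays positive, and
$$\ln(\zeta^+/\zeta)\ge\ln(1-\alpha)-(1-\theta)\dot\xi-\tfrac12(a^+-a)-CQ^2.$$
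When we sum over $l<k$, the first term gives $\ln P_k$ and the next two telescope. Lemma 5 yields
$$\zeta_j^k\ge\frac\eta C\exp\big((1-\theta)(\xi_j^0-\xi_j^k)\big)\ge\frac\eta C\exp\big((1-\theta)^2D/2\big).$$
This is again a contradiction when $C_0$ is large. □

For $p=1$, the rule in a) is a constant matrix $G$. Its runs correspond exactly to the AHO runs of the problem with data $(AG^{-T},b,G^{-1}c)$. By Proposition 1a), the scaled starting point still satisfies (14). Thus Theorem 3a) with $p=1$ is a counterexample for the AHO direction itself.

*Proof of Theorem 1.* Corollary 1 gives the three lower bounds on the radii. For the upper bounds, take $\eta=\gamma$, so that $z^0\in\mathcal N_\infty(\gamma)$.

First let $\theta=1/2$ and $\gamma=C_1n^{-p/(2p+1)}$. Then $\gamma\to0$ and $D\to\infty$. If the constant $C_1$ is large enough, then $\eta D^{2p}=\gamma^{2p+1}(2m)^p\ge C_0$. Theorem 3a) gives $\Gamma_p(n)\le\gamma$ for large $n$, and for $p=1$ it also gives $\Gamma_{\rm AHO}(n)\le\gamma$.

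Next fix $\lambda>1$, let $\gamma=\lambda\ln n/\sqrt n$, and choose $\theta$ with $(1-\theta)^2\lambda>1$. Again $\gamma\to0$ and $D\to\infty$, and
$$\eta\exp\big((1-\theta)^2D/2\big)=n^{((1-\theta)^2\lambda-1)/2+o(1)}\to\infty.$$
Theorem 3b) gives $\Gamma_{\rm MZ}(n)\le\lambda\ln n/\sqrt n$ for large $n$. □

The construction also shows that the 2-norm opening in Proposition 2 cannot grow with $n$, even if the starting point must lie in a fixed $\infty$-norm neighborhood.

**Corollary 2.** *For every $\eta\in(0,1)$ there is a constant $R$ with the following property. For all large $n$, some problem with $n$ cones has a point $z^0\in\mathcal N_\infty(\eta)$ with $\rho(z^0)\le R$ from which every AHO run satisfies $|\mu_k/\mu_0-1|=O(n^{-1/2})$, uniformly in $k$.*

*Proof.* Apply Theorem 3a) with $p=1$, $\theta=1/2$, $D=\max\{C_0,\sqrt{C_0/\eta}\}$ and $\gamma=D/\sqrt{2m}$, and use (14). □

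### 5.4. Tightness of the iteration bound

When $\gamma=\eta=0$, the point $z^0$ lies on the central path and Proposition 2 applies. Its iteration bound is then best possible up to a constant factor.

**Theorem 4.** *Let $n\ge5$ and $\gamma=\eta=0$. Consider any run for (12) from $z^0$ with arbitrary $G_k\in\mathcal G$, arbitrary $\sigma_k\in\mathbb R$ and $\alpha_k\le1$. If $\mu_k\le\varepsilon\le1/9$, then*
$$k\ge\tfrac14\sqrt{2m/3}\,\ln\varepsilon^{-1}.$$

*Proof.* By Lemma 4, all iterates are symmetric, with $\zeta=0$ and $\pi_+=\pi_-=:\bar\pi$. Since $\alpha_k\le1$, (21) gives $a_j\le\mu\le\bar\pi^2$ at every iterate. It also gives
$$\dot\xi_j^2\le\mu^+-a_j^+<(\bar\pi^+)^2.$$
Summing over $j$, we get $2m(\bar\pi^+-\bar\pi)^2<3(\bar\pi^+)^2$. Hence $\bar\pi^+\ge\bar\pi/(1+\sqrt{3/(2m)})$. Finally, $n\mu\ge2m\bar\pi^2$ and $2m/n\ge1/3$, so
$$\mu_k\ge\tfrac13\exp\big(-2k\sqrt{3/(2m)}\big).$$
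The result follows because $3\varepsilon\le\sqrt\varepsilon$. □

*Remark.* Theorems 3 and 4 concern feasible steps along (1) with a common primal-dual step size. They do not cover separate primal and dual step sizes or higher-order corrections. We have not determined whether the additive term in Corollary 1a), which is $n^{2/3}$ for the AHO direction, is necessary.

## References

1. Alizadeh, F., Haeberly, J.-P., Overton, M. (1998): Primal-dual interior-point methods for semidefinite programming: convergence rates, stability and numerical results. SIAM J. Optim. **8**, 746–768
2. Augustino, B., Harkness, A., Mohammadisiahroudi, M., Nannicini, G., Terlaky, T., Zuluaga, L. (2026): Quantum interior point methods for second-order cone optimization problems. arXiv:2612.29163
3. Chen, Y., Yang, G., Wang, L., Gan, Q., Chen, H. (2022): Iteration complexity of an infeasible interior point methods for seconder-order cone programming and its warmstarting. arXiv:2205.03570
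4. Deza, A., Nematollahi, E., Terlaky, T. (2008): How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. Math. Program. **113**, 1–14
5. Kojima, M., Shida, M., Shindoh, S. (1999): A predictor-corrector interior-point algorithm for the semidefinite linear complementarity problem using the Alizadeh–Haeberly–Overton search direction. SIAM J. Optim. **9**, 444–465
6. Mohammad-Nezhad, A., Sampourmahani, P., Terlaky, T. (2026): Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization. arXiv:2611.07080
7. Monteiro, R.D.C. (1998): Polynomial convergence of primal-dual algorithms for semidefinite programming based on the Monteiro and Zhang family of directions. SIAM J. Optim. **8**, 797–812
8. Monteiro, R.D.C., Tsuchiya, T. (2000): Polynomial convergence of primal-dual algorithms for the second-order cone program based on the MZ-family of directions. Math. Program. **88**, 61–83
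9. Monteiro, R.D.C., Zanjácomo, P. (1997): A note on the existence of the Alizadeh–Haeberly–Overton direction for semidefinite programming. Math. Program. **78**, 393–396
10. Monteiro, R.D.C., Zhang, Y. (1998): A unified analysis for a class of long-step primal-dual path-following interior-point algorithms for semidefinite programming. Math. Program. **81**, 281–299
11. Muramatsu, M., Vanderbei, R.J. (1999): Primal-dual affine-scaling algorithms fail for semidefinite programming. Math. Oper. Res. **24**, 149–175
12. Schmieta, S., Alizadeh, F. (2001): Associative and Jordan algebras, and polynomial time interior-point algorithms for symmetric cones. Math. Oper. Res. **26**, 543–564
13. Schmieta, S., Alizadeh, F. (2003): Extension of primal-dual interior point algorithms to symmetric cones. Math. Program. **96**, 409–438
14. Todd, M.J., Ye, Y. (1996): A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. Ann. Oper. Res. **62**, 233–252
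15. Tsuchiya, T. (1999): A convergence analysis of the scaling-invariant primal-dual path-following algorithms for second-order cone programming. Optim. Methods Softw. **11/12**, 141–182
16. Tunçel, L., Wolkowicz, H. (2005): Strengthened existence and uniqueness conditions for search directions in semidefinite programming. Linear Algebra Appl. **400**, 31–60
17. Vavasis, S.A., Ye, Y. (1996): A primal-dual interior point method whose running time depends only on the constraint matrix. Math. Program. **74**, 79–120
18. Wächter, A., Biegler, L.T. (2000): Failure of global convergence for a class of interior point methods for nonlinear programming. Math. Program. **88**, 565–574
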